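# Short proofs of the limit theorems for projection based scatter depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the limit theorem of Zhou and Dang for the empirical process of projection based scatter depth. On a logarithmic scale, sampling adds one error term that does not depend on the matrix whose depth is computed. If the projected scale is positive and continuous, and its estimator has a $\sqrt n$ limit process with continuous paths, this gives the limit law at each matrix. It also gives weak convergence over sets of matrices with well separated optimal directions, provided the outlyingness function satisfies a smoothness and tail condition. That condition and the continuity of the scale are absent from the original statements. Examples show that neither can be omitted.

The same representation gives the structural properties and the uniform consistency of the depth. For a Fisher consistent scale, it bounds the error of the deepest matrix deterministically. Under curvature and uniqueness assumptions, it also gives a corrected limit law for this estimator.

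*AMS 2000 Subject Classification:* Primary 62G20; Secondary 60F17, 62H12.

*Key words and phrases:* Scatter depth; empirical depth process; limiting distribution; maximal depth estimator.

## 1 Introduction

A *location* depth ranks the points of $\mathbb R^d$ by their centrality in a distribution; see Tukey [8], Zuo and Serfling [15] and Zuo [13]. A *scatter* depth ranks positive definite matrices by how well they describe its dispersion. Versions of halfspace type were studied by Zhang [11] and by Paindaveine and Van Bever [7]. The projection based version originates in the estimators of Maronna, Stahel and Yohai [6] and Tyler [9]. It was proposed by Zuo [14] and developed by Zhou and Dang [12].

We take the main theorem of [12] to be the limit law of the empirical depth process, stated there at one matrix (Theorem 2.5) and over a set of matrices (Theorem 2.6). The first part is proved in [12] from an almost sure representation and a lemma of Zhang [11]. The second uses a theorem of Arcones, Cui and Zuo [1] and a separate tail estimate. At one matrix, a more recent route combines the directional differentiability of suprema with an extended delta method; see Cárcamo, Cuevas and Rodríguez [2]. That route does not by itself give the second part, since marginal optimization need not be differentiable in the uniform norm (Firpo, Galvao and Parker [4]).

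Our proofs use none of these results. They rest on identity (2) below, which separates the matrix from the sampling error, and on Taylor's formula in one variable. From probability we need only the central limit theorem and the continuous mapping, portmanteau, Slutsky and Prohorov theorems [10].

Some of the ideas have been used before. Discarding directions that are far from optimal goes back to Danskin [3] and is also the basis of [2]. Formula (3) appears in [12] for Fisher consistent scales. Logarithms of scale ratios were used by Tyler [9]. The last step in the proof of Theorem 3.2 is the usual argmin argument, as in Kim and Pollard [5].

Section 2 treats the depth, with the main theorem in Section 2.4. Our theorems carry the same numbers as their counterparts in [12]. We add a condition on the outlyingness function in Theorems 2.4 and 2.6, and continuity of the projected scale in Theorems 2.5 and 2.6. Section 2.5 shows that the original statements are false without these additions. Section 3 treats the deepest matrix, whose limit law in [12] needs correction. Section 4 contains concluding remarks. Influence functions and breakdown points are not considered.

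## 2 The scatter depth and its asymptotic properties

### 2.1 Definition

Let $S$ be the unit sphere of $\mathbb R^d$, and let $\mathcal M$ be the set of positive definite symmetric $d\times d$ matrices. Let $F$ be the distribution of $X$, and $F_n$ the empirical distribution of a sample from $F$. Their projections in the direction $u$ are $F_u$ and $F_{nu}$. Let $\sigma$ be a scale functional, so that $\sigma(F_{cY+b})=|c|\,\sigma(F_Y)$. The outlyingness and the depth of $\Sigma\in\mathcal M$ are

$$
O(\Sigma,F)=\sup_{u\in S}g\Big(\frac{\sigma(F_u)}{\sqrt{u^T\Sigma u}}\Big),\qquad D(\Sigma,F)=\frac1{1+O(\Sigma,F)}. \tag{1}
$$

The conditions of [12] on $g$ are assumed throughout.

**(A1)** $g$ is nonnegative and differentiable on $(0,\infty)$, and tends to $\infty$ at $0$ and at $\infty$.

**(A2)** For some $x_0>0$, $g$ is strictly decreasing on $(0,x_0]$ and strictly increasing on $[x_0,\infty)$.

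Write $s(u)=\sigma(F_u)$ and $s_n(u)=\sigma(F_{nu})$. For functions on $S$, $\|\cdot\|$ is the supremum norm. The symbol $\rightsquigarrow$ denotes weak convergence. For processes it is taken in the uniform norm, with outer probabilities as in [10]. The conditions of [12] on the scale are as follows.

**(C1)** $0<\inf s\le\sup s<\infty$.

**(C2)** $\|s_n-s\|=o_p(1)$.

**(C3)** $\|s_n-s\|\to0$ almost surely.

**(C4)** $\|s_n-s\|=O_p(n^{-1/2})$.

**(C5)** $\sqrt n(s_n-s)\rightsquigarrow Z_\sigma$, where $Z_\sigma$ has continuous paths on $S$.

Now define

$$
\psi(t)=\frac1{1+g(x_0e^t)},\qquad
\ell_\Sigma(u)=\log\frac{s(u)}{x_0\sqrt{u^T\Sigma u}},\qquad
h_n(u)=\log\frac{s_n(u)}{s(u)}.
$$

Then (1) becomes

$$
D(\Sigma,F)=\inf_S\psi(\ell_\Sigma),\qquad D(\Sigma,F_n)=\inf_S\psi(\ell_\Sigma+h_n). \tag{2}
$$

The error $h_n$ does not involve $\Sigma$. Under (C1), once $\|s_n-s\|\le\frac12\inf s$, we have

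$$
h_n=(s_n-s)/s+O(\|s_n-s\|^2).
$$

So each of (C2)–(C4) gives the same statement for $\|h_n\|$. We ignore the event that $h_n$ is unbounded or undefined. Its probability tends to zero under (C2), and under (C3) it almost surely occurs only finitely often.

The function $\psi$ is positive and differentiable. It increases strictly up to $0$, decreases strictly after $0$, and vanishes at $\pm\infty$. In particular it is uniformly continuous, and for any bounded function $f$ on a nonempty set $E$,

$$
\inf_E\psi(f)=\min\big\{\psi(\inf_Ef),\ \psi(\sup_Ef)\big\}. \tag{3}
$$

For $0<\alpha\le\psi(0)$, the set $\{\psi\ge\alpha\}$ is a compact interval. Hence there are $c_1,c_2>0$ such that

$$
\mathcal M_\alpha:=\{\Sigma:D(\Sigma,F)\ge\alpha\}=\{\Sigma:c_1s(u)^2\le u^T\Sigma u\le c_2s(u)^2\text{ for all }u\in S\}. \tag{4}
$$

Under (C1), this is a compact convex subset of $\mathcal M$.

### 2.2 Structural properties

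The scale is *Fisher consistent* if $s(u)=m_0\sqrt{u^T\Sigma_Fu}$ for some $m_0>0$, where $\Sigma_F\in\mathcal M$ is the covariance matrix of $F$. In that case (C1) holds. Putting $V=(m_0/x_0)^2\Sigma_F$, we have

$$
\ell_\Sigma(u)=\frac12\log\frac{u^TVu}{u^T\Sigma u}. \tag{5}
$$

Inequalities between matrices refer to the positive semidefinite order.

**Theorem 2.1** *If the scale is Fisher consistent, the depth has the following properties.*

*P1. $D(A\Sigma A^T,F_{AX+b})=D(\Sigma,F)$ for every nonsingular $A$ and every $b$.*

*P2. $V$ is the unique deepest matrix.*

*P3. $D(\Sigma_1,F)\ge D(\Sigma_2,F)$ if $V\le\Sigma_1\le\Sigma_2$ or $\Sigma_2\le\Sigma_1\le V$.*

*P4. $D(\Sigma,F)\to0$ as an eigenvalue of $\Sigma$ tends to $0$ or $\infty$.*

PROOF OF THEOREM 2.1. The ratio in (1) is unchanged by rescaling $u$, and the transformation in P1 replaces $u$ by $A^Tu$. This gives P1. The bound $D(\Sigma,F)\le\psi(0)$ is attained exactly when $\ell_\Sigma\equiv0$, so (5) gives P2. In P3, the value $\ell_{\Sigma_1}(u)$ lies between $0$ and $\ell_{\Sigma_2}(u)$ for every $u$. P4 follows from (4). □

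### 2.3 Continuity and consistency

**Theorem 2.2** *Under (C1), $D(\cdot,F)$ is uniformly continuous on $\mathcal M$.*

PROOF OF THEOREM 2.2. The map $\Sigma\mapsto\ell_\Sigma$ is continuous in the supremum norm, so $D(\cdot,F)$ is continuous by (2). A nonnegative continuous function whose upper level sets at positive levels are compact is uniformly continuous. □

**Theorem 2.3** *Under (C1), $\sup_{\mathcal M}|D(\Sigma,F_n)-D(\Sigma,F)|$ tends to zero in probability if (C2) holds, and almost surely if (C3) holds.*

PROOF OF THEOREM 2.3. By (2), the supremum is at most $\sup\{|\psi(x)-\psi(y)|:|x-y|\le\|h_n\|\}$. Now use the uniform continuity of $\psi$. □

Uniform results at the rate $\sqrt n$ depend on the derivative

$$
\psi'(t)=-\frac{x\,g'(x)}{(1+g(x))^2},\qquad x=x_0e^t. \tag{6}
$$

We use two conditions on it, the second of which implies the first.

**(A3)** $\psi'$ is bounded.

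**(A4)** $\psi'$ is continuous and vanishes at $\pm\infty$.

Both hold for the functions $e^x/x$ and $(e^x/x)^k-e^k$, $k=1,2$, used in [12]. For these, the expression in (6) is continuous and is $O\big(|x-1|(xe^{-x})^k\big)$ as $x\to0$ or $x\to\infty$, with $k=1$ for $e^x/x$.

**Theorem 2.4** *Under (A3), (C1) and (C4), $\sup_{\mathcal M}|D(\Sigma,F_n)-D(\Sigma,F)|=O_p(n^{-1/2})$.*

PROOF OF THEOREM 2.4. By (2), the supremum is at most $\|h_n\|\sup|\psi'|$. □

### 2.4 The empirical depth process

Let $u(\Sigma)$ be the set of directions at which the supremum in (1) is attained. It is nonempty under the following condition.

**(C0)** $s$ is continuous on $S$.

This holds for every Fisher consistent scale. It also follows from (C2) whenever the $s_n$ are continuous, as they are for the MAD and the standard deviation.

Under (C0), (C1) and (C5), we have $\sqrt n\,h_n\rightsquigarrow H:=Z_\sigma/s$, and $H$ has continuous paths. Put

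$$
\omega_\delta(h)=\sup\{|h(u)-h(v)|:\|u-v\|\le\delta\}.
$$

Then $\sqrt n\,\omega_\delta(h_n)\rightsquigarrow\omega_\delta(H)$, and $\omega_\delta(H)\to0$ as $\delta\to0$. Therefore

$$
\|h_n\|=O_p(n^{-1/2}),\qquad \lim_{\delta\to0}\limsup_{n\to\infty}P\{\sqrt n\,\omega_\delta(h_n)>\eta\}=0\quad\text{for all }\eta>0. \tag{7}
$$

The limit in [12] is written in terms of

$$
Z(u,\Sigma)=g'\Big(\frac{s(u)}{\sqrt{u^T\Sigma u}}\Big)\frac{Z_\sigma(u)}{\sqrt{u^T\Sigma u}\,(1+O(\Sigma,F))^2}.
$$

By (6), $Z(u,\Sigma)=-\psi'(\ell_\Sigma(u))H(u)$ for $u\in u(\Sigma)$. So it is enough to prove the expansion

$$
D(\Sigma,F_n)-D(\Sigma,F)=\inf_{u(\Sigma)}\psi'(\ell_\Sigma)h_n+o_p(n^{-1/2}) \tag{8}
$$

and then apply the continuous mapping theorem.

**Theorem 2.5** *Under (C0), (C1) and (C5), for each $\Sigma\in\mathcal M$,*

$$
\sqrt n\big(D(\Sigma,F_n)-D(\Sigma,F)\big)\rightsquigarrow-\sup_{u\in u(\Sigma)}Z(u,\Sigma).
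$$

PROOF OF THEOREM 2.5. Write $\ell=\ell_\Sigma$, $a=\min\ell$ and $b=\max\ell$. Let $E$ be the set where $\ell$ equals $a$ or $b$. Strict unimodality of $\psi$ gives $u(\Sigma)\subset E$.

Fix $\delta>0$. By compactness there is $\gamma>0$ such that every $u$ with $\ell(u)\ge b-\gamma$ is within $\delta$ of some $v$ with $\ell(v)=b$. For this $v$,

$$
\ell(u)+h_n(u)\le\ell(v)+h_n(v)+\omega_\delta(h_n).
$$

When $2\|h_n\|\le\gamma$, the remaining $u$ satisfy the same inequality with any maximizer $v$. By (7), the suprema of $\ell+h_n$ over $S$ and over $E$ therefore differ by $o_p(n^{-1/2})$. Both are $b+O_p(n^{-1/2})$, and $\psi$ is differentiable at $b$, so their images under $\psi$ also differ by $o_p(n^{-1/2})$. The same argument applies to the infima, at $a$.

Using (3) on $S$ and on $E$, and then expanding $\psi$ at $a$ and $b$, we obtain

$$
D(\Sigma,F_n)=\inf_E\psi(\ell+h_n)+o_p(n^{-1/2})=\inf_E\{\psi(\ell)+\psi'(\ell)h_n\}+o_p(n^{-1/2}).
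$$

The function $\psi(\ell)$ equals $D(\Sigma,F)$ on $u(\Sigma)$ and is a larger constant on the rest of $E$. With probability tending to one, the last infimum may thus be taken over $u(\Sigma)$. This is (8). □

Call $K\subset\mathcal M$ *separated* if, for every compact $C\subset\mathcal M$ and every $\delta>0$,

$$
\inf\Big\{O(\Sigma,F)-g\Big(\frac{s(u)}{\sqrt{u^T\Sigma u}}\Big):\ \Sigma\in K\cap C,\ \operatorname{dist}(u,u(\Sigma))>\delta\Big\}>0, \tag{9}
$$

with $\inf\emptyset=\infty$. Condition (13) of [12] requires this for the larger sets $C=\{\Sigma\ge cI\}$, $c>0$, and so implies it.

**Theorem 2.6** *Under (A4), (C0), (C1) and (C5), if $K$ is separated, then in $\ell^\infty(K)$*

$$
\big\{\sqrt n(D(\Sigma,F_n)-D(\Sigma,F)):\Sigma\in K\big\}\rightsquigarrow\Big\{-\sup_{u\in u(\Sigma)}Z(u,\Sigma):\Sigma\in K\Big\}.
$$

PROOF OF THEOREM 2.6. Let $L=\sup|\psi'|$. The map $z\mapsto(\inf_{u(\Sigma)}\psi'(\ell_\Sigma)z)_{\Sigma\in K}$ is $L$-Lipschitz, so we need only prove (8) uniformly on $K$.

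Write $D=D(\Sigma,F)$ and $w=\psi'(\ell_\Sigma)h_n$. Since $\psi'$ is uniformly continuous, (2) gives, uniformly in $\Sigma$,

$$
D(\Sigma,F_n)=\inf_S\{\psi(\ell_\Sigma)+w\}+o(\|h_n\|). \tag{10}
$$

This infimum is at most $D+\inf_{u(\Sigma)}w$. For a lower bound, only directions $u$ with $\psi(\ell_\Sigma(u))\le D+2L\|h_n\|$ matter. Consider such a $u$.

Fix $\epsilon>0$, and choose $\alpha>0$ so that $|\psi'|\le\epsilon$ wherever $\psi\le2\alpha$. The function $\psi'(\ell_\Sigma(u))$ is uniformly continuous on the compact set $\mathcal M_\alpha\times S$. For all small $\delta$, it therefore changes there by at most $\epsilon$ when $u$ moves by at most $\delta$. Let $\gamma$ be the infimum in (9) for this $\delta$ and $C=\mathcal M_\alpha$. Suppose that $2L\|h_n\|<\min(\alpha,\alpha^2\gamma)$, which holds with probability tending to one.

- If $D<\alpha$, then $|w|\le\epsilon\|h_n\|$ at $u$ and at every $v\in u(\Sigma)$.
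- If $D\ge\alpha$, then (9) gives $\psi(\ell_\Sigma)\ge D+\alpha^2\gamma$ at distance more than $\delta$ from $u(\Sigma)$. So $u$ is within $\delta$ of some $v\in u(\Sigma)$, and $|w(u)-w(v)|\le\epsilon\|h_n\|+L\omega_\delta(h_n)$.

In both cases $\psi(\ell_\Sigma(u))\ge D$. Hence (10) gives

$$
\sup_{\Sigma\in K}\Big|D(\Sigma,F_n)-D-\inf_{u(\Sigma)}w\Big|\le2\epsilon\|h_n\|+L\omega_\delta(h_n)+o(\|h_n\|).
$$

Multiply by $\sqrt n$ and use (7), letting $n\to\infty$, then $\delta\to0$, then $\epsilon\to0$. □

The set $u(\Sigma)$ is symmetric about the origin, so an optimal direction can be unique only up to sign.

**Corollary 2.1** *Assume (A4), (C0), (C1) and (C5). Let $K$ be relatively closed in $\mathcal M$, with $u(\Sigma)=\{\pm v(\Sigma)\}$ for every $\Sigma\in K$. Then the depth process converges in $\ell^\infty(K)$ to $-Z(v(\Sigma),\Sigma)$.*

PROOF OF COROLLARY 2.1. Suppose (9) fails. Then there are $\Sigma_k\to\Sigma\in K$ and $u_k\to u$ along which the difference in (9) tends to zero, with $\|u_k\pm v(\Sigma_k)\|>\delta$. We may assume that $v(\Sigma_k)\to v$. By continuity, $u$ and $v$ both belong to $u(\Sigma)$, so $u=\pm v$. This is a contradiction. Theorem 2.6 now applies, and $Z_\sigma$ is even because $s_n-s$ is. □

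### 2.5 Examples on the hypotheses

**Example 2.1** *(Conditions (A3) and (A4) are necessary.)* Let $F=N_d(0,I)$, let $\sigma$ be the standard deviation, and let $K=\{cI:c>0\}$. Conditions (C0)–(C5) hold, and each $H(u)$ is $N(0,1/2)$. On $K$, the function $\ell_\Sigma$ is a constant $t$, which ranges over $\mathbb R$. Thus $u(\Sigma)=S$, and the separation condition of [12] holds vacuously. The depth process is

$$
Y_n(t)=\sqrt n\Big(\inf_S\psi(t+h_n)-\psi(t)\Big).
$$

By Theorem 2.5, its limit at $t$ is $Y(t)=\psi'(t)\min H$ for $t\le0$, and $Y(t)=\psi'(t)\max H$ for $t\ge0$. Each of $\min H$ and $\max H$ is nonzero with positive probability.

If $\sup_t|Y_n(t)|=O_p(1)$, the family $\{Y(t)\}$ is tight, which forces (A3). Next, each $Y_n$ is continuous and vanishes at $\pm\infty$. Such functions form a closed subspace of $\ell^\infty(\mathbb R)$. If $Y_n\rightsquigarrow Y$ in $\ell^\infty(\mathbb R)$, then $Y$ lies in this subspace almost surely, which forces (A4).

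Neither condition follows from (A1) and (A2). Take an unbounded continuous probability density $p$ on $[0,\infty)$ that vanishes only at $0$. Then $\psi(t)=\int_{|t|}^\infty p$ has unbounded derivative, while $g(x)=1/\psi(\log x)-1$ satisfies (A1) and (A2).

**Example 2.2** *(Condition (C0) cannot be omitted.)* Let $F$ put masses $0.3$, $0.3$ and $0.4$ on three noncollinear points of the plane. Let $v$ be a unit normal to the line through the first two. For a constant $c>0$, define

$$
\sigma(G)=\mathrm{SD}(G)+c\cdot\mathrm{range}(G)
$$

if $G$ has an atom with mass in $(0.55,0.65)$, and $\sigma(G)=\mathrm{SD}(G)$ otherwise. Almost surely, for large $n$, the extra term occurs only at $u=\pm v$ and is the same for $F_n$ and $F$. So (C1) and (C5) hold, and $Z_\sigma(v)$ is a nondegenerate centered normal variable.

Take $g(x)=e^x/x$ and $\Sigma=2(\Sigma_F+\Sigma_Fvv^T\Sigma_F)$. By the Cauchy–Schwarz inequality, $\ell_\Sigma$ is negative off $\{\pm v\}$ and approaches its infimum $a$ only as $u\to\pm v$. Choose $c$ so that $b=\ell_\Sigma(v)>0$ and $\psi(b)=\psi(a)$. Then $u(\Sigma)=\{\pm v\}$ and $K=\{\Sigma\}$ is separated. Without (C0), Theorems 2.5 and 2.6 would both give a nondegenerate centered normal limit.

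However, $D(\Sigma,F_n)\le D(\Sigma,F)$ for all large $n$. If $\mathrm{SD}(F_{nv})\ge\mathrm{SD}(F_v)$, then $\ell_\Sigma+h_n\ge b$ at $v$. Otherwise, $\ell_\Sigma+h_n<a$ at nearby directions.

## 3 The deepest matrix as a scatter estimator

In this section the scale is Fisher consistent. When $h_n$ is bounded, $F_n$ satisfies (C1). By (4) and Theorem 2.2, the maximizers of $D(\cdot,F_n)$ then form a nonempty compact convex set. Let $V_n$ be any measurable choice from it. This includes averages of maximizers.

### 3.1 Consistency

**Theorem 3.1** *If the scale is Fisher consistent and $h_n$ is bounded, then*

$$
e^{-6\|h_n\|}V\le V_n\le e^{6\|h_n\|}V.
$$

*Hence $V_n\to V$ almost surely under (C3), and $V_n-V=O_p(n^{-1/2})$ under (C4).*

PROOF OF THEOREM 3.1. Put $\epsilon=\|h_n\|$. For $\Sigma=e^{-2\epsilon}V$, the function $\ell_\Sigma+h_n$ takes values in $[0,2\epsilon]$. So the maximal sample depth is at least $\psi(2\epsilon)$, which forces $\ell_{V_n}+h_n\le2\epsilon$. Comparison with $e^{2\epsilon}V$ likewise gives $\ell_{V_n}+h_n\ge-2\epsilon$. Thus $\|\ell_{V_n}\|\le3\epsilon$, and (5) gives the result. □

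### 3.2 Limiting distribution

For a bounded function $z$ on $S$ and a symmetric matrix $\Delta$, let

$$
N(z,\Delta)=\sup_{u\in S}\Big|z(u)-\frac{u^T\Delta u}{2u^TVu}\Big|.
$$

**Theorem 3.2** *Assume that the scale is Fisher consistent, that (C5) holds, and that $g''(x_0)$ exists and is positive. If $N(H,\cdot)$ almost surely has a unique minimizer, then*

$$
\sqrt n(V_n-V)\rightsquigarrow\operatorname*{argmin}_\Delta\ \sup_{u\in S}\Big|\frac{Z_\sigma(u)}{\sigma(F_u)}-\frac{u^T\Delta u}{2u^TVu}\Big|.
$$

PROOF OF THEOREM 3.2. As $y\to0$, we have $\psi(0)-\psi(y)=\kappa y^2(1+o(1))$ with $\kappa>0$. By (2) and (5), uniformly for $\Delta$ in bounded sets,

$$
n\big\{\psi(0)-D(V+\Delta/\sqrt n,F_n)\big\}=\kappa N(\sqrt n\,h_n,\Delta)^2+o_p(1).
$$

Theorem 3.1 shows that $\Delta_n=\sqrt n(V_n-V)$ is $O_p(1)$. Since $V_n$ is deepest, for every fixed $\Delta$,

$$
N(\sqrt n\,h_n,\Delta_n)\le N(\sqrt n\,h_n,\Delta)+o_p(1).
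$$

By Prohorov's theorem, every subsequence of $(\sqrt n\,h_n,\Delta_n)$ has a further subsequence with a weak limit $(H,\Delta_\infty)$. As $N$ is continuous, almost surely $N(H,\Delta_\infty)\le N(H,\Delta)$ for all rational $\Delta$, and hence for all $\Delta$. So $\Delta_\infty$ is the unique minimizer. □

**Remark 3.1** *The criterion in Theorem 3.2 of [12] has the form $\sup_u\{A(u)+B(u)\,u^T\Delta^2u\}$ with $B\ge0$. It is always minimized at $\Delta=0$, so under its uniqueness assumption that theorem asserts a degenerate limit. This fails already for $d=1$, with $F$ normal, $\sigma$ the standard deviation and $g(x)=e^x/x$. There the uniqueness assumption holds, but $V_n$ is the sample variance. The cross term between $Z_\sigma$ and $\Delta$ is missing from the expansion in [12]. The second derivative $g''(x_0)$ is used there too, although it is not listed among the hypotheses.*

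## 4 Concluding Remarks

Identity (2) reduces the large sample theory of the depth to properties of the single function $\psi$. With the stated conditions on the scale, uniform continuity of $\psi$ gives uniform consistency, and a bounded derivative gives the uniform $\sqrt n$ rate. Differentiability at two points gives the limit law at one matrix. A continuous derivative vanishing at infinity gives the limit process on separated sets. Example 2.1 shows that the conditions on $\psi'$ for the rate and for the process cannot be weakened. As in [12], uniqueness of the minimizer in Theorem 3.2 remains an assumption.

## References

[1] Arcones, M., Cui, H. and Zuo, Y. (2006). Empirical depth processes. *Test*, **15**, 151–177.

[2] Cárcamo, J., Cuevas, A. and Rodríguez, L.-A. (2020). Directional differentiability for supremum-type functionals: statistical applications. *Bernoulli*, **26**, 2143–2175.

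[3] Danskin, J. M. (1967). *The Theory of Max-Min.* Springer, Berlin.

[4] Firpo, S., Galvao, A. F. and Parker, T. (2021). Uniform inference for value functions. arXiv:1911.10215.

[5] Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, **18**, 191–219.

[6] Maronna, R., Stahel, W. and Yohai, V. (1992). Bias-robust estimators of multivariate scatter based on projections. *Journal of Multivariate Analysis*, **42**, 141–161.

[7] Paindaveine, D. and Van Bever, G. (2018). Halfspace depths for scatter, concentration and shape matrices. *Annals of Statistics*, **46**, 3276–3307.

[8] Tukey, J. W. (1975). Mathematics and the picturing of data. *Proceedings of the International Congress of Mathematicians*, Vancouver, 1974, **2**, 523–531.

[9] Tyler, D. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Annals of Statistics*, **22**, 1024–1044.

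[10] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[11] Zhang, J. (2002). Some extensions of Tukey's depth function. *Journal of Multivariate Analysis*, **82**, 134–165.

[12] Zhou, W. and Dang, X. (2008). Projection based scatter depth functions and associated scatter estimators. Manuscript dated June 26, 2008. All theorem numbers and corrections above refer to this version.

[13] Zuo, Y. (2003). Projection-based depth functions and associated medians. *Annals of Statistics*, **31**, 1460–1490.

[14] Zuo, Y. (2005). Robust location and scatter estimators in multivariate analysis. In *Frontiers in Statistics*. Imperial College Press.

[15] Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. *Annals of Statistics*, **28**, 461–482.
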